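# LINEARLY UNSTABLE EQUILIBRIA CAN ACCOUNT FOR ALMOST ALL PLAY

Claude

*Autonomous unpublished manuscript*

Reinforcement learners are known not to converge to linearly unstable equilibria. I ask how much time they must spend away from them when the learning criterion is exact, noise is Gaussian, and stepsizes are of order $n^{-a}$ with $1/2<a<1$. At least order $n/\log n$ of the first $n$ periods are spent away from any finite set of interior unstable equilibria near which the dynamics are smooth. This order is attained in a linear Cournot duopoly with small demand shocks, a suitable output interval, and any discount factor above $7/8$. Under a specially built eight-state variable, every pure stationary equilibrium is unstable. Yet actor-critic learners almost surely divide asymptotically all periods between the static Nash equilibrium and a nearly perfect cartel. The shares can be placed near any prescribed values, and the conclusion holds in all nearby markets.

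## 1. THE ALGORITHM CLASS AND THE QUESTION

This section describes the learning process and the question I ask about it. Policy profiles lie in a compact box $D\subset\mathbb R^d$ and are revised once per period.

DEFINITION 1: Given a bounded measurable criterion $F:D\to\mathbb R^d$ and any $\rho_1\in D$, policies follow

$$\rho_{n+1}=\operatorname{proj}_D\big(\rho_n+\alpha_n[F(\rho_n)+M_{n+1}]\big).\tag{1}$$

The following is assumed throughout.

ASSUMPTION 1: $\alpha_n=\alpha_1n^{-a}$ with $\alpha_1>0$ and $1/2<a<1$. The $M_n$ are i.i.d. $N(0,\Omega)$, with $\Omega$ positive definite.

Apart from the projection, which keeps policies feasible, (1) is the recursion simulated in Section 3 of Possnig (n.d.), henceforth the Appendix. It is a favorable case of the class studied there, since $F$ is known without bias or estimation error.

A rest point $p$ of $F$ is *linearly unstable* if $DF(p)$ has an eigenvalue with positive real part. It is *hyperbolic* if no eigenvalue has real part zero. Theorem 2 of the Appendix says that learners settle near a linearly unstable point with probability zero. On this basis, instability of the static Nash equilibrium is read as selection against competition.

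Average prices and profits, however, depend on how often a profile is played. Section 4 of the Appendix names the distribution over outcomes as the next object to characterize. I therefore study the empirical distribution $m_n$ of $\rho_1,\dots,\rho_n$, and the count

$$\mathcal N_n(U)=\#\{j\le n:\rho_j\notin U\}.$$

Theorem 1 strengthens non-convergence to a lower bound of order $n/\log n$ on $\mathcal N_n(U)$, for small neighborhoods $U$ of unstable rest points. Theorem 2 gives a class of dynamics that attain this order, and finds the limit of $m_n$ for them. Theorem 3, the main result, produces such dynamics in an open set of Cournot markets.

### 1.1. *Actor-critic learners in a duopoly*

Two firms choose outputs $x_1,x_2$ in a compact interval $\mathbf X$ and share a discount factor $\delta$. A *market* consists of two cost functions and the law of a public price $y$ given $X=x_1+x_2$. It determines expected profits $u^i$.

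A *state variable* is a finite set $S$ with an updating rule $s'=\psi(s,y)$. States do not enter profits. A market and a state variable determine transition rows $P_s(X)$. I call $(u^1,u^2,P)$ a *game* and take it to be $C^2$ in outputs. Two games are *close* if they are close in $C^2$. For a given state variable, two markets are close if their games are.

Against a rival policy $\rho^{-i}\in\mathbf X^S$, firm $i$ has values

$$Q^i(s,x)=u^i\big(x,\rho^{-i}(s)\big)+\delta P_s\big(x+\rho^{-i}(s)\big)\cdot W^i,\qquad W^i(s)=\max_{x\in\mathbf X}Q^i(s,x).$$

The game is *concave* if $\partial_x^2Q^i<0$ for all $i,s,x,\rho^{-i}$. Actor-critic Q-learning (ACQ) is then (1) with $D=\mathbf X^S\times\mathbf X^S$ and

$$F^i(\rho)(s)=\arg\max_xQ^i(s,x)-\rho^i(s).\tag{2}$$

Rest points of (2) are the pure stationary equilibria for $S$, which I simply call *equilibria*. A firm's *mean profit* is its expected profit under the stationary distribution of states.

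DEFINITION 2: States $s,s'$ are *twins for $P$* if $P_s(X)-P_{s'}(X)$ is supported on $\{s,s'\}$ for all $X$. They are *twins for $\psi$* if, for every $y$, the states $\psi(s,y)$ and $\psi(s',y)$ are equal or both belong to $\{s,s'\}$.

Twins for $\psi$ are twins for $P$ in every market. They are common: under bounded recall, two histories that differ only in their oldest observation are twins.

LEMMA 1: *Concavity is an open condition. In a concave game:*

1. *$F$ is Lipschitz, and it depends continuously on the game in the uniform norm. Near a compact set of interior profiles whose best replies are interior, it is $C^1$ and depends continuously on the game in $C^1$.*
2. *If $s,s'$ are twins for $P$ and $E=\{\rho:\rho^i(s)=\rho^i(s'),\ i=1,2\}$, then $F(E\cap D)\subset E$.*

PROOF: The Bellman operator is a contraction, so $W^i$ is Lipschitz in $\rho^{-i}$ and continuous in the game, uniformly in $\rho^{-i}$. This gives openness, and strong concavity passes both properties to the maximizers. Interior maximizers and values jointly solve the Bellman equations and the first-order conditions. The Jacobian of this system is block triangular, with invertible blocks $I-\delta P$ and $\operatorname{diag}(\partial_x^2Q^i)$. The implicit function theorem completes point 1.

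If $\rho^{-i}(s)=\rho^{-i}(s')$, the Bellman operator preserves the equality $W^i(s)=W^i(s')$. Hence $Q^i(s,\cdot)=Q^i(s',\cdot)$, which gives point 2. *Q.E.D.*

## 2. PROOFS FOR GENERAL LEARNING DYNAMICS

Put $\tau_n=\sum_{j<n}\alpha_j$, and let $Y(t)=\rho_n$ for $t\in[\tau_n,\tau_{n+1})$. I use *time* for $t$ and *period* for $n$. With $b=a/(2-2a)$,

$$\sqrt{\alpha_n}\asymp\tau_n^{-b},\qquad \tau_n/\alpha_n\sim n/(1-a).$$

The Gaussian maximal inequality and the Borel–Cantelli lemma give, for each $T$, almost surely,

$$\max_{j\ge n:\ \tau_j\le\tau_n+T}\Big|\sum_{i=n}^{j}\alpha_iM_{i+1}\Big|=O\big(\sqrt{\alpha_n\log n}\big).\tag{3}$$

For Lipschitz $F$, let $\varphi_t$ be the flow of $\dot\rho=F(\rho)$, projected at the boundary wherever $F$ points out of $D$. Internally chain transitive (ICT) sets are as in Definition 6 of the Appendix. They are compact, connected and invariant. I use four standard facts.

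- **(F1)** For Lipschitz $F$, the limit set of (1) is almost surely ICT (Kushner and Yin (2003, Theorem 5.2.1) together with Benaïm (1999, Theorem 5.7)).
- **(F2)** Suppose a continuous function takes finitely many values on a compact invariant set $\Lambda$ and strictly decreases along orbits outside it. Then all ICT sets lie in $\Lambda$ (Benaïm (1999, Proposition 6.4)).
- **(F3)** If Lipschitz fields converge uniformly to a Lipschitz field $F$, Hausdorff limits of their ICT sets are ICT for $F$. Indeed, the flows converge on bounded time intervals, and the legs of a chain can be given lengths in $[T,2T]$.
- **(F4)** A hyperbolic rest point and its local unstable manifold vary continuously under $C^1$ perturbations. In a small ball, common to all nearby fields, the rest point is the only complete orbit, and any backward orbit that stays in the ball lies on the unstable manifold (Palis and de Melo (1982, Chapter 2)).

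Below, $C$ denotes constants that may change from line to line.

### *Theorem 1*

THEOREM 1: *Let $\mathcal E$ be a finite set of interior, linearly unstable rest points near which $F$ is $C^1$. There are a neighborhood $U$ of $\mathcal E$ and $c>0$ such that, almost surely,*

$$\liminf_{n\to\infty}\frac{\log n}{n}\,\mathcal N_n(U)\ge c .$$

PROOF: The main step bounds the length of a visit.

LEMMA 2: *Let $p\in\mathcal E$, let $\lambda$ be the largest real part of an eigenvalue of $A=DF(p)$, and let $0<\lambda'<\lambda$. There is a ball $B$ around $p$ such that, for large $t$ and all $T\ge1$,*

$$\mathbb P\big[Y\text{ stays in }B\text{ during }[t,t+T]\big]\le Ct^be^{-\lambda'T}.$$

PROOF: Increasing $\lambda'$ if necessary, assume that it exceeds every real part other than $\lambda$. Write $w=w_++w_-$ for the spectral decomposition in which $w_+$ belongs to the eigenvalues with real part $\lambda$. For a suitable inner product and some $c_0>0$, the form $N(w,w')=\langle w_+,w'_+\rangle-\langle w_-,w'_-\rangle$ satisfies

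$$N(Aw,w)\ge\lambda'N(w,w)+2c_0|w|^2 .$$

Choose $B$ inside the interior of $D$ with $\|DF-A\|\le c_0$ on $B$. If $A'$ is an average of Jacobians over $B$ and $\alpha$ is small, then

$$N(w+\alpha A'w,\ w+\alpha A'w)\ge e^{2\lambda'\alpha}N(w,w).\tag{4}$$

Let $n$ be the period containing $t$. Fix a unit vector $v=v_+$ and a small $h>0$, and put $m=\lceil h/\alpha_n\rceil$. We can write

$$M_{j+1}=m^{-1/2}\xi v+M'_{j+1},\qquad n\le j<n+m,$$

where $\xi$ is Gaussian with variance $1/(v^\top\Omega^{-1}v)$ and independent of the $M'_{j+1}$. Condition on the $M'_{j+1}$ and on all noise outside this block.

Suppose that two values $\xi,\xi'$ both keep the path in $B$ during $[t,t+T]$. Neither path is projected during that time. Their difference starts from $w_n=0$ and, within the block, satisfies

$$w_{j+1}=(I+\alpha_jA_j)w_j+\alpha_jm^{-1/2}(\xi-\xi')v,$$

with $A_j$ an average of Jacobians over $B$. Therefore

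$$w_{n+m}=m^{-1/2}(\xi-\xi')(\tau_{n+m}-\tau_n)\big(v+O(h)\big).$$

Since $\tau_{n+m}-\tau_n\to h$, we get $N(w_{n+m},w_{n+m})\ge\alpha_n(\xi-\xi')^2/C$. After the block the forcing term is absent and (4) applies. As $B$ is bounded, $|\xi-\xi'|\le C\alpha_n^{-1/2}e^{-\lambda'T}$. The density of $\xi$ is bounded, so the claim follows. *Q.E.D.*

By Lemma 2 and Borel–Cantelli, almost surely,

$$\text{for all large }t,\ Y\text{ does not stay in }B\text{ during }[t,\,t+C\log t].\tag{5}$$

Take disjoint balls of this kind around the points of $\mathcal E$. Let $U$ be the union of the concentric balls of half the radius. By (3) and boundedness of $F$, every late crossing from a half ball to the outside of its full ball spends time at least some $h_0>0$ outside $U$.

With (5), this shows that for large $n$ every subinterval of $[\tau_{\lceil n/2\rceil},\tau_n]$ of length $C\log n$ contains time at least $h_0$ outside $U$. There are order $\tau_n/\log n$ disjoint such intervals, and each period in this range lasts $O(\alpha_n)$. Since $\tau_n/\alpha_n\asymp n$, the theorem follows. *Q.E.D.*

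### *Theorem 2*

Fix linear subspaces $E_1,E_2$, and write $\bar k=3-k$ for $k\in\{1,2\}$. Call $F$ *admissible* if it is Lipschitz, nowhere points out of $D$, and maps $E_k\cap D$ into $E_k$ for both $k$.

DEFINITION 3: An admissible $F$ is *switching* if it has rest points $p_1\ne p_2$ in $E_1\cap E_2$, and a finite set $\mathcal P$ of further rest points, such that:

(i) $DF(p_k)$ has a simple eigenvalue $\lambda_k>0$ with eigenvector in $E_{\bar k}\setminus E_k$. Its other eigenvalues have real parts below $-\lambda_k$.

(ii) Both orbits that leave $p_k$ converge to $p_{\bar k}$. Let $\Gamma$ consist of these four orbits together with $p_1,p_2$.

(iii) The set $\Gamma\cup\mathcal P$ is interior to $D$, and $F$ is $C^1$ near it. It contains every ICT set. The points of $\mathcal P$ are hyperbolic and linearly unstable.

By (i), $p_k$ is a sink within $E_k$. The orbits that leave $p_k$ lie in $E_{\bar k}$ and never meet $E_k$.

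An admissible $\tilde F$ is *near* $F$ if it is uniformly close to $F$ on $D$ and $C^1$-close on a fixed neighborhood of $\Gamma\cup\mathcal P$. Let $d_k$ denote distance to $E_k$.

LEMMA 3: *Let $F$ be switching and $\varepsilon>0$ small. There are constants $C,L$ and disjoint open balls $B_k$ around $p_k$ with the following property. Let $z(\cdot)$ solve the differential equation of $F$, or of any field sufficiently near it. While $z$ stays in $B_k$,*

$$d_k(z(t))\le Ce^{(\lambda_k+\varepsilon)t}d_k(z(0)),\qquad d_{\bar k}(z(t))\le Ce^{-(\lambda_k+4\varepsilon)t}d_{\bar k}(z(0)).$$

*While $z$ stays in a fixed neighborhood of $\Gamma$, $d_l(z(t))\le e^{Lt}d_l(z(0))$ for $l=1,2$.*

PROOF: Let $\Pi$ be the orthogonal projection onto $E_l^\perp$. For $z$ close to both $\Gamma$ and $E_l$, admissibility gives $\Pi\tilde F(z-\Pi z)=0$. Hence $\Pi\tilde F(z)=\Pi A(z)\Pi z$, where $A(z)$ averages $D\tilde F$ over the segment from $z-\Pi z$ to $z$. This proves the last claim close to $E_l$. Away from $E_l$ it follows from boundedness of $\tilde F$.

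In a small ball around $p_k$, the map $\Pi A(z)\Pi$ on $E_l^\perp$ is uniformly close to the map induced by $DF(p_k)$ on $\mathbb R^d/E_l$. The eigenvalues of the latter have real parts at most $\lambda_k$. If $l=\bar k$, they have real parts below $-\lambda_k-4\varepsilon$, because the simple eigenvalue $\lambda_k$ belongs to the restriction to $E_{\bar k}$. Gronwall's inequality in an adapted norm gives both bounds. *Q.E.D.*

THEOREM 2: *Let $F$ be switching. Almost surely, $\mathcal N_n(U)=O(n/\log n)$ for every neighborhood $U$ of $\{p_1,p_2\}$, and $m_n$ converges weakly to the distribution that gives $p_k$ the mass $\lambda_{\bar k}/(\lambda_1+\lambda_2)$.*

PROOF: By (F1) and connectedness, the limit set lies in $\Gamma$ or is a point of $\mathcal P$. The second case is excluded by (5). In particular, the projection in (1) is eventually inactive.

Fix a small $\varepsilon$. Shrink the balls of Lemma 3 so that they lie in $U$ and satisfy Lemma 2 with $\lambda'=\lambda_k-\varepsilon$. Choose $T$ so that the constant $C$ of Lemma 3 is at most $e^{\varepsilon T}$. Then choose smaller open balls $B_k'$ whose closures remain in $B_k$ under the flow for time $T$.

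Put $z_i=Y(iT)$ and $\eta_i=i^{-(b-\varepsilon)}$. By (3) and Gronwall's inequality, for large $i$,

$$\sup_{0\le t\le T}|Y(iT+t)-\varphi_t(z_i)|\le\eta_i.\tag{6}$$

So if $i$ is large and $z_i\in B'_k$, then $Y$ stays in $B_k$ during $[iT,(i+1)T]$, and

$$\begin{aligned}d_k(z_{i+1})&\le e^{(\lambda_k+2\varepsilon)T}d_k(z_i)+\eta_i,\\ d_{\bar k}(z_{i+1})&\le e^{-(\lambda_k+3\varepsilon)T}d_{\bar k}(z_i)+\eta_i.\end{aligned}\tag{7}$$

*1) The path alternates between long stays.* Call $i$ a transit index if $z_i\notin B_1'\cup B_2'$. By (5) there are infinitely many. By (6), every sequence of transit indices tending to infinity has a subsequence along which $(z_{i+j})_{j\in\mathbb Z}$ converges termwise to $(\varphi_{jT}(z))_{j\in\mathbb Z}$, for some $z$ in the compact set $\Gamma\setminus(B'_1\cup B'_2)$.

There is an integer $m$, independent of $z$, with the following property. If the orbit of $z$ comes from $p_k$, then $\varphi_{jT}(z)\in B'_k$ for $j\le-m$ and $\varphi_{jT}(z)\in B'_{\bar k}$ for $j\ge m$.

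Late transit indices therefore form clusters of diameter less than $m$, separated by gaps whose lengths tend to infinity. Call the gaps *stays*. Each stay takes place in one ball, and the two balls alternate. At the index just after a stay in $B_k'$, the distance $d_k$ is bounded away from zero, because the orbits leaving $p_k$ do not meet $E_k$.

*2) No late stay is short.* Let stay $\ell$ take place in $B'_k$, begin at index $i_\ell$, and last time $T_\ell$. Put $r_\ell=d_k(z_{i_\ell})+\eta_{i_\ell}$. Iterate (7) through the stay, and apply the last bound of Lemma 3 across the next cluster. This gives

$$1\le Ce^{(\lambda_k+2\varepsilon)T_\ell}r_\ell,\qquad r_{\ell+1}\le Ce^{-(\lambda_k+3\varepsilon)T_\ell}+C\eta_{i_\ell}.\tag{8}$$

Together these imply $r_{\ell+1}\le Ce^{-\varepsilon T_\ell}r_\ell+C\eta_{i_\ell}$. We know that $T_\ell\to\infty$. By (5), $T_\ell=O(\log i_\ell)$, so $\eta_{i_{\ell+1}}/\eta_{i_\ell}\to1$. Hence $r_\ell=O(\eta_{i_\ell})$, and (8) yields

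$$T_\ell\ge\frac{b-\varepsilon}{\lambda_k+2\varepsilon}\log i_\ell-O(1).\tag{9}$$

Only $O(t/\log t)$ clusters therefore occur before time $t$, and the time spent outside $U$ is $O(t/\log t)$. Each of the first $n$ periods lasts at least $\alpha_n$, so $\mathcal N_n(U)=O(n/\log n)$. Using a countable base of neighborhoods, this holds for all $U$ at once.

*3) Overlong stays are negligible.* Call $i$ *slow* if, for some $k$, $Y$ stays in $B_k$ for time $(b+\varepsilon)\log i/(\lambda_k-\varepsilon)$ after $iT$. By Lemma 2 this has probability $O(i^{-\varepsilon})$. Thus $\sum_{i\text{ slow}}1/i<\infty$ almost surely, and slow indices have density zero by Kronecker's lemma. By the definition of slow indices, and since $T_\ell=O(\log i_\ell)$,

$$T_\ell\le\frac{b+\varepsilon}{\lambda_k-\varepsilon}\log i_\ell+O(1)+T\cdot\#\{\text{slow indices in stay }\ell\}.\tag{10}$$

*4) Frequencies.* Let $\Sigma(t)$ be half the sum of $\log i_\ell$ over the stays completed by time $t$. By alternation, the sum over the stays in either ball is $\Sigma(t)+O(\log t)$. Let $\mathcal T_k(t)$ be the time spent in $B_k$ up to $t$. Summing (9) and (10),

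$$\frac{b-\varepsilon}{\lambda_k+2\varepsilon}\Sigma(t)-o(t)\le\mathcal T_k(t)\le\frac{b+\varepsilon}{\lambda_k-\varepsilon}\Sigma(t)+o(t).$$

Also $\mathcal T_1(t)+\mathcal T_2(t)=t-o(t)$. So all limit points of $\mathcal T_k(t)/t$ are within $O(\varepsilon)$ of $\theta_k=\lambda_{\bar k}/(\lambda_1+\lambda_2)$. By part 2 they do not depend on the radii of the balls. Letting $\varepsilon\to0$ along a sequence gives $\mathcal T_k(t)/t\to\theta_k$.

To pass from time to periods, put $h_j=\mathbf 1\{\rho_j\in B_k\}-\theta_k$. We have shown that $\sum_{j\le n}\alpha_jh_j=o(\tau_n)$. Summation by parts gives $\sum_{j\le n}h_j=o(\tau_n/\alpha_n)=o(n)$. *Q.E.D.*

The example also needs the switching property to survive perturbation.

PROPOSITION 1: *Every admissible $\tilde F$ sufficiently near a switching field $F$ is switching. The points $p_k$ and the eigenvalues $\lambda_k$ vary continuously, and $|\mathcal P|$ does not change.*

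PROOF: The rest points continue by (F4). Applying the implicit function theorem within $E_1\cap E_2$ shows that the continuation $\tilde p_k$ lies there. The positive eigenvalue at $\tilde p_k$ still belongs to the restriction to $E_{\bar k}$ and not to the restriction to $E_k$. This gives (i).

There is a small ellipsoid $G_k\subset E_k$ around $p_k$ that every nearby flow maps into itself and contracts to $\tilde p_k$. An orbit leaving $\tilde p_{\bar k}$ stays in $E_k$. By (F4) it follows the corresponding orbit of $F$ until it enters $G_k$. This gives (ii).

By (F3), every ICT set of $\tilde F$ lies in a small neighborhood of $\Gamma$ or of a point of $\mathcal P$. In the second case it is the continued rest point, by (F4). For (iii), it remains to show that a compact invariant set $\Lambda$ of $\tilde F$ lying close enough to $\Gamma$ is contained in the new network $\tilde\Gamma$.

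Take small balls $B_k$ as in Lemma 3. There is $T_0$ such that each connecting orbit in $\Gamma$ lies well inside one ball before some interval of length $T_0$, and well inside the other after it. Fix $T>T_0$. Over $[0,T]$, an orbit of $\tilde F$ starting close to $\Gamma$ follows an orbit in $\Gamma$. By Lemma 3, the product $d_1d_2$ is multiplied over this interval by at most

$$C^4e^{2LT_0}e^{-3\varepsilon(T-T_0)}.$$

Choose $T$ to make this less than $1/2$, and then choose the neighborhoods of $\Gamma$ and $F$. By invariance, $\max_\Lambda d_1d_2=0$. So every complete orbit in $\Lambda$ lies in some $E_k$.

The compact set $(\Gamma\cap E_k)\setminus B_{\bar k}$ lies in the basin of $p_k$ within $E_k$. After shrinking the neighborhoods, all points of $(\Lambda\cap E_k)\setminus B_{\bar k}$ therefore enter $G_k$ within a bounded time. If an orbit in $\Lambda\cap E_k$ is outside $B_{\bar k}$ at arbitrarily early times, then it always lies in $G_k$, and so equals $\tilde p_k$. Otherwise it lies on the unstable manifold of $\tilde p_{\bar k}$, by (F4). In both cases it lies in $\tilde\Gamma$. *Q.E.D.*

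## 3. THE COURNOT EXAMPLE

Let $\nu$ be a mean-zero $C^2$ density whose first two derivatives are integrable. It may be Gaussian or compactly supported. In the *linear market with noise level $\sigma$*, costs are zero, and the price is $1-X$ plus $\sigma$ times a shock with density $\nu$. In the static Nash equilibrium each firm produces $1/3$ and earns $1/9$. Under joint monopoly each produces $1/4$ and earns $1/8$.

THEOREM 3: *Fix $\delta\in(7/8,1)$, $\theta\in(0,1)$ and $\varepsilon>0$. There is an output interval $\mathbf X$, with $[1/4,1/3]$ in its interior, such that for every sufficiently small $\sigma>0$ there is a state variable with eight states and finitely many price thresholds with the following property. In the linear market with noise level $\sigma$, and in every market sufficiently close to it:*

1. *The game is concave and has exactly seven equilibria. All are hyperbolic and linearly unstable under ACQ.*
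2. *One of them, $\rho_N$, repeats the unique static Nash equilibrium. Another, $\rho_C$, gives each firm a mean profit within $\varepsilon$ of $1/8$. Each has a single unstable eigenvalue, $\lambda_N$ and $\lambda_C$ respectively, and $\theta^*=\lambda_C/(\lambda_N+\lambda_C)$ is within $\varepsilon$ of $\theta$.*
3. *From every initial profile, under Assumption 1, the empirical distribution of ACQ policies converges almost surely to the distribution with mass $\theta^*$ at $\rho_N$ and mass $1-\theta^*$ at $\rho_C$.*
4. *For every sufficiently small neighborhood $U$ of $\{\rho_N,\rho_C\}$, almost surely $\mathcal N_n(U)\asymp n/\log n$.*

Thus an unstable static Nash equilibrium can account for 99 percent of all periods. So can an unstable cartel, in a game with no stable equilibrium. The shares do not depend on the initial policies, the stepsize parameters or the noise covariance.

PROOF: I first find a trigger scheme under which a firm's best reply is to copy its rival. Weak links among six such schemes then produce a prescribed differential equation.

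*1) A neutral trigger.* Write output as $1/3-q/12$, so that $q=0$ is Cournot and $q=1$ is monopoly. Let $q$ range over $J=[-\zeta,1+\zeta]$, with $\zeta>0$ small. This defines $\mathbf X$. If a firm chooses $z$ and its rival chooses $q$, then 144 times its profit in excess of $1/9$ is

$$\pi(z,q)=4q-z(z+q).$$

Put $Z=z+q$, and define

$$c=(4+2\zeta)^{-3},\qquad H(Z)=c(4-Z)^3,\qquad\beta=1-H(2+2\zeta).$$

Then $0\le1-H\le\beta$ on the feasible range. Since $\beta\to7/8$ as $\zeta\to0$, we may assume $\beta<\delta$. Direct differentiation gives

$$\frac{\partial}{\partial z}\frac{\pi(z,q)}{H(z+q)}=\frac{8+Z}{c(4-Z)^4}\,(q-z).\tag{11}$$

The ratio is therefore maximized at $z=q$, with value

$$v(q)=\frac{q}{4c(2-q)^2}.$$

Note that $v(0)=0$ and $v'>0$ on $J$.

*2) The target equation.* Let $\mathcal I=\{0,1,2,\hat0,\hat1,\hat2\}$.

LEMMA 4: *For small $\zeta$ there are smooth functions $\phi_{sl}$ on a neighborhood of $J$, with $\phi_{kl}(0)=0$ for $k\in\{1,2\}$ and $l\ne k$, such that the field*

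$$f_s(q)=\sum_{l\in\mathcal I}\phi_{sl}(q_s)\,v(q_l),\qquad s\in\mathcal I,\tag{12}$$

*points strictly into $J^6$ at the boundary and is switching for $E_k=\{q_k=0\}$. It has $|\mathcal P|=5$, $\lambda_1=1-\theta$ and $\lambda_2=\theta$. Moreover $p_1=0$, and $q_0=1$ at $p_2$.*

PROOF: Start with three variables $\xi=(\xi_0,\xi_1,\xi_2)$. Put $h=\xi_0-1$, $R=h^2+\xi_1^2+\xi_2^2$, $\omega_1=2-\theta$ and $\omega_2=1+\theta$. Consider

$$\begin{aligned}\dot h&=h(1-h^2)+\omega_1\xi_1^2-\omega_2\xi_2^2,\\ \dot\xi_1&=\xi_1(1-R-h^2-\omega_1h),\\ \dot\xi_2&=\xi_2(1-R-h^2+\omega_2h).\end{aligned}\tag{13}$$

Then $\dot R=2R(1-R)$. Applying (F2) to $(R-1)^2$ confines ICT sets to the sphere $R=1$ and its center. At the center the Jacobian is the identity.

The poles $h=-1$ and $h=1$ of the sphere are rest points $p_1$ and $p_2$. Their Jacobians are

$$\operatorname{diag}(-2,\ 1-\theta,\ -2-\theta)\qquad\text{and}\qquad\operatorname{diag}(-2,\ \theta-3,\ \theta).$$

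On the great circle $\xi_2=0$ we have $\dot h=(1-h^2)(h+\omega_1)$, so both semicircles lead from $p_1$ to $p_2$. On the great circle $\xi_1=0$ we have $\dot h=(1-h^2)(h-\omega_2)$, so both lead back. The two circles form $\Gamma$.

On the sphere, $G=|\xi_1|^{\omega_2}|\xi_2|^{\omega_1}$ satisfies $\dot G=-3h^2G$. It strictly decreases along all orbits off $\Gamma$, except at the four rest points with $h=0$ and $\omega_1\xi_1^2=\omega_2\xi_2^2$. By (F2) there are no further ICT sets.

At those four points, use the coordinates $h$ and $w=\omega_1\xi_1^2-\omega_2\xi_2^2$ on the sphere. The linearization is $\dot h=h+w$, $\dot w=-2\omega_1\omega_2h$, whose eigenvalues have real part $1/2$. The radial eigenvalue is $-2$. So these points and the center are five hyperbolic, linearly unstable rest points.

System (13) involves squares of other variables, which (12) does not allow. I obtain them from copies $\hat\xi_k$. Introduce coordinates on $J^6$ in which

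- $\xi_k$ is a positive multiple of $v(q_k)$;
- $\hat\xi_k+\hat\xi_k^2/4$ is a positive multiple of $v(q_{\hat k})$, with $\hat\xi_k>-2$.

For $k=0$, choose both multiples so that $q=1$ corresponds to the coordinate value $2$. For $k=1,2$, choose them so that $q=-\zeta$ corresponds to $-3/2$. For small $\zeta$ these are smooth coordinates. The interiors of their ranges contain $[0,2]$ if $k=0$, and $[-1,1]$ otherwise. Let $\chi_k$ be a smooth nondecreasing function that vanishes exactly on that interval.

The quantities $\eta_k=\hat\xi_k^2+4(\hat\xi_k-\xi_k)$ are linear in the $v(q_l)$, and equal $\xi_k^2$ when $\hat\xi=\xi$. Define

$$\begin{aligned}a_0(t;\xi,\eta)&=t(t-1)(2-t)+\omega_1\eta_1-\omega_2\eta_2,\\ a_k(t;\xi,\eta)&=t\big[4\xi_0-1-2\eta_0-\eta_1-\eta_2+(-1)^k\omega_k(\xi_0-1)\big],\qquad k=1,2.\end{aligned}$$

Let $f$ be the field given, for $k=0,1,2$, by

$$\begin{aligned}\dot\xi_k&=a_k(\xi_k;\xi,\eta)-C_2\chi_k(\xi_k),\\ \dot{\hat\xi}_k&=a_k(\hat\xi_k;\xi,\eta)-C_2\chi_k(\hat\xi_k)+C_1(\xi_k-\hat\xi_k).\end{aligned}$$

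Each equation is a linear combination of the $v(q_l)$, with coefficients depending on its own variable, plus a function of its own variable that vanishes at zero. The latter is a smooth multiple of $v(q_s)$. So $f$ has the form (12). The factor $t$ in $a_1$ and $a_2$ gives $\phi_{kl}(0)=0$ for $k\in\{1,2\}$ and $l\ne k$.

Choose $C_1$ to exceed by $2$ a bound on the $\partial_ta_k$ over the coordinate ranges. Then choose $C_2$ so large that $f$ points strictly inward. Since $\chi_k$ is nondecreasing, $|\hat\xi_k-\xi_k|$ decays at rate at least $2$. Hence every compact invariant set lies in $\{\hat\xi=\xi\}$, and the three additional eigenvalues at each rest point are at most $-2$.

On $\{\hat\xi=\xi\}$ the system is (13) with the added terms $-C_2\chi_k$. These vanish where $R\le1$, and elsewhere they can only lower $\dot R$. The analysis of (13) therefore applies unchanged. *Q.E.D.*

*3) Transition probabilities.* Let $S=\mathcal I\cup\{w_1,w_2\}$, where $w_1,w_2$ are price-war states. Put $w(2)=w_2$, and $w(s)=w_1$ for all other $s\in\mathcal I$. Let $\mathbf e_s$ be the unit vectors of $\mathbb R^S$, and put $\mathbf d_s=\mathbf e_s-\mathbf e_{w(s)}$. Fix a distribution $\mu$ on $S$ with full support, and set

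$$K_{sl}(Z)=\int_0^Z\frac{8+t}{c(4-t)^4}\,\phi_{sl}(t/2)\,dt .$$

For a small $\kappa>0$, define the transition rows, as functions of $Z$, by

$$\begin{aligned}\delta P_s&=(\delta-\beta)\mu+\beta\mathbf e_{w(s)}+(1-H)\mathbf d_s+\kappa H\sum_{l\in\mathcal I}K_{sl}\,\mathbf d_l,&&s\in\mathcal I,\\ \delta P_{w_k}&=(\delta-\beta)\mu+\beta\mathbf e_{w_k}+\kappa H\sum_{l\in\mathcal I\setminus\{k\}}K_{kl}\,\mathbf d_l,&&k=1,2.\end{aligned}\tag{14}$$

The rows of $P$ sum to one. Their entries are positive at $\kappa=0$, and hence for small $\kappa$. The difference $P_k-P_{w_k}$ is a multiple of $\mathbf d_k$, so $k$ and $w_k$ are twins for $k=1,2$.

LEMMA 5: *For small $\zeta$, and then small $\kappa$, the game with payoffs $\pi$ and transitions (14) is concave. Its ACQ field is switching for the two twin subspaces, with $|\mathcal P|=5$. As $\kappa\to0$, $(\lambda_1,\lambda_2)/\kappa\to(1-\theta,\theta)$, $p_1\to0$, and both firms' actions in state $0$ at $p_2$ tend to $1$.*

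PROOF: The term $(\delta-\beta)\mu$ adds the same number to all action values. Up to an additive constant, the value function is therefore the solution $V$ of the Bellman equations with that term deleted. Let $q\in J^S$ be the rival's policy.

*Concavity.* By Lemma 1 it suffices to take $\kappa=0$. In a war state $w$ we have $\partial_z^2Q=-2$, and

$$(1-\beta)V_w=\max_{z\in J}\pi(z,q_w)\le4+O(\zeta).$$

For $s\in\mathcal I$, put $\Delta=V_s-V_{w(s)}$. Then $Q=\pi+(1-H)\Delta+\beta V_{w(s)}$. Evaluating at $z=0$ gives

$$c\Delta\ge\frac{4q_s-4-O(\zeta)}{(4-q_s)^3}\ge-\frac1{16}-O(\zeta),$$

because $(1-q)/(4-q)^3$ decreases on $[0,1]$. Hence

$$\partial_z^2Q=-2-6c\Delta(4-Z)\le-\tfrac12+O(\zeta)<0 .$$

*War states.* For $l\ne k$ we have $K_{kl}(0)=K'_{kl}(0)=0$, and values are bounded uniformly in $q$ and small $\kappa$. So in a war state $w$,

$$\partial_zQ=-2z-q_w+O(\kappa|z+q_w|).$$

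For small $\kappa$ this has the sign of $-z$ whenever $|z|>\frac23|q_w|$. The best reply thus satisfies $|z|\le\frac23|q_w|$. It follows that the four war-state coordinates of a profile decay to zero at rate at least $1/3$.

*The other states.* Suppose that $q_{w_1}=q_{w_2}=0$. Then $V_{w_1}=V_{w_2}=0$. Since $H>0$, the remaining Bellman equations are equivalent to

$$V_s=\max_{z\in J}\Big[\frac{\pi(z,q_s)}{H(z+q_s)}+\kappa\sum_lK_{sl}(z+q_s)V_l\Big],\tag{15}$$

with the same maximizers. By (11), the derivative of the bracket has the sign of

$$q_s-z+\kappa\sum_l\phi_{sl}\Big(\frac{z+q_s}2\Big)V_l,\tag{16}$$

which decreases in $z$ for small $\kappa$.

Set (16) equal to zero, and set $V_s$ equal to the bracket in (15) at that $z$. At $\kappa=0$ the solution is $z_s=q_s$ and $V_s=v(q_s)$. By the implicit function theorem, for small $\kappa$ there is a solution

$$z=q+\kappa f_\kappa(q),\qquad f_\kappa\to f\ \text{ in }C^1(J^6).$$

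Since $f$ points strictly inward, this $z$ is interior to $J^6$. By the monotonicity of (16) it attains the maximum in (15), so it is the best reply. By Lemma 1(2), the $k$th coordinate of $f_\kappa$ vanishes when $q_k=0$, for $k=1,2$. Thus $f_\kappa$ is admissible, and Proposition 1 shows that it is switching.

*The two firms together.* When the war-state coordinates vanish, the firms' policies $q^1,q^2$ satisfy

$$\frac d{dt}(q^1-q^2)=-2(q^1-q^2)-\kappa\big(f_\kappa(q^1)-f_\kappa(q^2)\big).$$

For small $\kappa$ their difference decays at rate at least $1$. Every compact invariant set therefore consists of symmetric profiles with zero war-state coordinates. On these profiles best replies are interior and the field is $\kappa f_\kappa$.

At a rest point, six eigenvalues are those of $\kappa Df_\kappa$. By the two decay estimates, the other ten have real parts at most $-1/3$. The unstable eigenvalues are $O(\kappa)$, so Definition 3 holds for small $\kappa$. The stated limits follow from Lemma 4 and Proposition 1. *Q.E.D.*

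As $\kappa\to0$, (14) shows that the stationary probability of state $0$ at $p_2$ tends to

$$\frac{(\delta-\beta)\,\mu_0}{\delta-1+H(2)}.$$

This tends to one as $\zeta\to0$ and $\mu_0\to1$. Choose $\zeta$ and $\mu$, and then $\kappa$, so that mean profits at $p_2$ are within $\varepsilon/2$ of $1/8$ and $\lambda_2/(\lambda_1+\lambda_2)$ is within $\varepsilon/2$ of $\theta$.

*4) From probabilities to prices.* View $P$ as a function of $X$. Formula (14) defines a stochastic matrix on an open interval containing the feasible totals. Compose it with a smooth map of $\mathbb R$ into that interval which is the identity near the feasible totals and constant near $\pm\infty$. This extends $P$ to $\mathbb R$, with bounded derivatives and the same twins.

Suppose first that the next state is drawn from $P_s(1-y)$. The induced transition row is $\int P_s(X-\sigma t)\,\nu(t)\,dt$, which tends to $P_s$ in $C^2$ as $\sigma\to0$.

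Now fix a small $\sigma$ and remove the randomization. Cut a long price interval into short cells. For each $s$, split every cell into eight subintervals, in the proportions $P_s(1-y)$ evaluated at the midpoint of the cell. Let $\psi(s,\cdot)$ take the corresponding values on them. For the rows $k$ and $w_k$, use the same order of destinations, with $k$ and $w_k$ last. Outside the long interval put $\psi=0$. Then $k$ and $w_k$ are twins for $\psi$.

As the interval grows and the cells shrink, $\mathbf 1\{\psi(s,y)=s'\}$ converges weak-* in $L^\infty$ to $P_{ss'}(1-y)$. As $X$ varies, the price density and its first two $X$-derivatives range over compact subsets of $L^1$. So the induced transitions converge in $C^2$ to the randomized ones.

The resulting game can thus be made as close as desired to that of Lemma 5, and so can the game of any sufficiently close market. All these games have the two pairs of twins, because $\psi$ does. By Lemma 1 and Proposition 1, they are concave and their fields are switching with $|\mathcal P|=5$. Every rest point is an ICT set, which gives point 1.

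Static best replies remain contractions, so the static Nash equilibrium is unique. Its repetition is a rest point close to $q=0$, and hence equals $p_1$. Taking $\rho_C=p_2$ gives point 2. Points 3 and 4 follow from Theorems 1 and 2. *Q.E.D.*

The mechanism can be read from (13). While the firms compete, a difference between their behavior in states $1$ and $w_1$ grows out of the noise, and eventually starts the cartel. The cartel erases that difference, but lets a difference between states $2$ and $w_2$ grow, which ends the cartel. Each regime erases the pattern that would upset the other, down to the level of the noise. As the noise fades the regimes lengthen, while the transitions take bounded time.

A biased criterion, as allowed in the Appendix, need not respect twins. The concentration of play survives approximately.

COROLLARY 1: *Fix a game from Theorem 3, stepsizes and noise as in Assumption 1, a neighborhood $U$ of $\{\rho_N,\rho_C\}$, and $\varepsilon'>0$. There is $\gamma>0$ such that, if $F$ is replaced by $F+g$ with $\|g\|_{C^1}\le\gamma$, then almost surely $\limsup_n\mathcal N_n(U)/n\le\varepsilon'$.*

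PROOF: For small $\gamma$, (F1) and (F3) place the limit set close to $\Gamma$ or close to a point of $\mathcal P$. The second case is excluded by (F4) and by (5) applied to $F+g$.

Fix a compact neighborhood of $\{\rho_N,\rho_C\}$ inside the interior of $U$. Every orbit in $\Gamma$ spends at most some time $T_0$ outside it. Given $T$, for small $\gamma$ the path closely follows an orbit in $\Gamma$ over every late interval of length $T$. It therefore spends time at most $T_0$ of that interval outside $U$. Hence $\limsup_n\mathcal N_n(U)/n\le T_0/((1-a)T)$. Take $T$ large. *Q.E.D.*

REMARK 1: The state variable is built for the purpose, and I do not claim that eight states or $\delta>7/8$ are necessary. The exact shares use an unbiased critic and equal updating rates across states. They are not asserted for biased critics or for gradient learners.

## 4. DISCUSSION OF RELATED LITERATURE

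The closest work is Possnig (2023, 2026) and the Appendix, which supply the model and use local stability to classify what can be learned. The non-convergence theorem there belongs to a line that includes Pemantle (1990), Benaïm (1999) and Benaïm and Faure (2012). Nothing here contradicts those results, since the policies in Theorem 3 never converge. The example shows that non-convergence cannot be upgraded to rare play, even for generic markets.

Benaïm and Schreiber (2000) show that limiting occupation measures of such processes are invariant for the mean dynamics. In the present example every mixture of $\rho_N$ and $\rho_C$ is invariant, and Theorem 2 identifies the one that occurs.

The dynamical ingredients have a long history. Guckenheimer and Holmes (1988) show that invariant subspaces can make heteroclinic cycles robust, and Krupa and Melbourne (1995) give eigenvalue conditions for their stability. Aguiar et al. (2011) obtain such cycles from synchrony subspaces of coupled networks, which play the role of my twins. System (13) adapts a vector field of Aguiar, Castro and Labouriau (2006). The product $d_1d_2$ in Proposition 1 is an average Lyapunov function in the sense of Hofbauer and Sigmund (1998).

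Logarithmic passage times near a saddle under small constant noise are due to Kifer (1981). Stone and Holmes (1990) and Bakhtin (2011) develop them for heteroclinic cycles and networks, and the weights in Theorem 2 are the ones these passage times suggest. Without noise, time averages along an attracting cycle typically fail to converge (Gaunersdorfer (1992)). Theorem 2 is an almost sure limit along a single path with vanishing noise. The comparison of two coupled paths in Lemma 2 follows an idea of Jin et al. (2017).

Within game theory, Benaïm, Hofbauer and Hopkins (2009) show that average play can be close to an unstable equilibrium while play itself cycles away from it. Fujimoto, Ariu and Abe (2023) report heteroclinic cycles for learners with memory in zero-sum games, which lead away from equilibrium toward the boundary of the strategy space. Here the policies themselves are close to an equilibrium of the repeated game in almost all periods. To my knowledge, this is the first example in which that happens almost surely, in an open set of markets, although every equilibrium available to the learners is unstable. The trigger schemes are of the kind studied by Green and Porter (1984). The step that makes the construction possible is to tune them by (11) so that weak links among them implement (12).

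Other work obtains collusion, or its frequency, by different routes. Askenazi-Golan et al. (2024) study the learnability of strict equilibria, and Wang and Wu (2026) select equilibria by stochastic stability. Cho and Williams (2024) obtain recurrent episodes of near-cartel prices from learning about model specification. Meylahn and Schäfer (2026) use equilibrium stability to predict the fraction of time that Q-learners price above the competitive level. In Theorem 3 no equilibrium is stable, and the fraction of time spent colluding is set by the ratio of two rates of instability.

## REFERENCES

AGUIAR, M., P. ASHWIN, A. DIAS, AND M. FIELD (2011): "Dynamics of coupled cell networks: synchrony, heteroclinic cycles and inflation," *Journal of Nonlinear Science*, 21, 271–323.

AGUIAR, M., S. CASTRO, AND I. LABOURIAU (2006): "Simple vector fields with complex behavior," *International Journal of Bifurcation and Chaos*, 16, 369–381.

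ASKENAZI-GOLAN, G., D. MERGONI CECCHELLI, E. PLUMB, AND C. POSSNIG (2024): "The bounds of algorithmic collusion: Q-learning, gradient learning, and the folk theorem," arXiv:2411.12725.

BAKHTIN, Y. (2011): "Noisy heteroclinic networks," *Probability Theory and Related Fields*, 150, 1–42.

BENAÏM, M. (1999): "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, Springer, 1–68.

BENAÏM, M. AND M. FAURE (2012): "Stochastic approximation, cooperative dynamics and supermodular games," *Annals of Applied Probability*, 22, 2133–2164.

BENAÏM, M., J. HOFBAUER, AND E. HOPKINS (2009): "Learning in games with unstable equilibria," *Journal of Economic Theory*, 144, 1694–1709.

BENAÏM, M. AND S. SCHREIBER (2000): "Ergodic properties of weak asymptotic pseudotrajectories for semiflows," *Journal of Dynamics and Differential Equations*, 12, 579–598.

CHO, I.-K. AND N. WILLIAMS (2024): "Collusive outcomes without collusion," arXiv:2403.07177.

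FUJIMOTO, Y., K. ARIU, AND K. ABE (2023): "Learning in multi-memory games triggers complex dynamics diverging from Nash equilibrium," arXiv:2302.01073.

GAUNERSDORFER, A. (1992): "Time averages for heteroclinic attractors," *SIAM Journal on Applied Mathematics*, 52, 1476–1489.

GREEN, E. AND R. PORTER (1984): "Noncooperative collusion under imperfect price information," *Econometrica*, 52, 87–100.

GUCKENHEIMER, J. AND P. HOLMES (1988): "Structurally stable heteroclinic cycles," *Mathematical Proceedings of the Cambridge Philosophical Society*, 103, 189–192.

HOFBAUER, J. AND K. SIGMUND (1998): *Evolutionary Games and Population Dynamics*, Cambridge University Press.

JIN, C., R. GE, P. NETRAPALLI, S. KAKADE, AND M. JORDAN (2017): "How to escape saddle points efficiently," in *International Conference on Machine Learning*.

KIFER, Y. (1981): "The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point," *Israel Journal of Mathematics*, 40, 74–96.

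KRUPA, M. AND I. MELBOURNE (1995): "Asymptotic stability of heteroclinic cycles in systems with symmetry," *Ergodic Theory and Dynamical Systems*, 15, 121–147.

KUSHNER, H. AND G. YIN (2003): *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed., Springer.

MEYLAHN, J. AND M. SCHÄFER (2026): "Equilibrium stability as a driver of cooperation among Q-learners," arXiv:2607.13607.

PALIS, J. AND W. DE MELO (1982): *Geometric Theory of Dynamical Systems*, Springer.

PEMANTLE, R. (1990): "Nonconvergence to unstable points in urn models and stochastic approximations," *Annals of Probability*, 18, 698–712.

POSSNIG, C. (2023): "Reinforcement learning and collusion," working paper, University of Waterloo.

POSSNIG, C. (2026): "Monitoring, market primitives, and the stability of algorithmic collusion," Working Paper 26005, University of Waterloo.

POSSNIG, C. (n.d.): "An online appendix to: Reinforcement learning and collusion," University of Waterloo.

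STONE, E. AND P. HOLMES (1990): "Random perturbations of heteroclinic attractors," *SIAM Journal on Applied Mathematics*, 50, 726–743.

WANG, H. AND M. WU (2026): "How learning selects equilibria and when it leads to collusion," arXiv:2610.36306.
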